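\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{maintheorem}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Computational Transition at Density $1/d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Among the random independent sets of a graph with prescribed, strictly feasible occupation probabilities, the one of largest entropy is a hardcore model. We find the density at which this distribution becomes intractable on graphs of maximum degree $d\ge3$. It is $1/d$, the occupation density of the $d$-regular tree at its uniqueness threshold.

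Suppose that every vertex is to be occupied with the same rational probability $\alpha$. For $1/d<\alpha<1/2$ we show that, unless NP$=$RP, no polynomial time algorithm can sample the distribution on $d$-regular graphs, or approximate its entropy per vertex to within a small constant. For $\alpha<1/d$ we solve both problems in randomized polynomial time on all graphs of maximum degree $d$ without a $(d+1)$-clique, although the fugacities may lie far beyond the uniqueness threshold. The algorithm also limits any improvement of Sly's hardness theorem: for fixed $a<1$, the partition function has an FPRAS on all instances in which every vertex has at most $a$ occupied neighbours in expectation.

The lower bound uses random bipartite gadgets, a first moment estimate and Ruozzi's inequality. The algorithm adapts a component-swapping coupling recently used for colourings.
\end{abstract}

\maketitle

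\section{Introduction}

The hardcore model on a graph $G=(V,E)$ with $n$ vertices and fugacities $(\lambda_v)$ gives an independent set $I$ the probability $\frac1Z\prod_{v\in I}\lambda_v$. When all fugacities equal $\lambda$ and the maximum degree is $d$, the complexity of approximating $Z$ changes at
\[
\lambda_c(d)=\frac{(d-1)^{d-1}}{(d-2)^d}.
\]
Weitz~\cite{Weitz} gave an approximation scheme below this value, and Sly~\cite{Sly} proved hardness just above it.

A lattice gas can be specified by its density as well as by its fugacity. The densities of both phases of Sly's gadget tend to $1/d$ as $\lambda\downarrow\lambda_c$. This suggests two questions about how far his theorem can be improved. Can other graphs or other fugacities give hard instances of lower density? Does the problem remain hard when the occupation probabilities, which his theorem shows are hard to compute, are prescribed in advance? Neither is answered by the fugacity threshold, since a large fugacity can produce a small density on graphs with many triangles. In this paper we answer both.

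Let $\cP(G)\subset[0,1]^V$ be the convex hull of the indicator vectors of the independent sets. For $p\in\cP(G)$ let $\nu_p$ be the distribution of largest entropy on independent sets under which each $v$ is occupied with probability $p_v$, and let $S_G(p)$ be its entropy. When $p$ is in the interior of $\cP(G)$, the measure $\nu_p$ is the hardcore model for a unique choice of fugacities. Our lower bound holds already for constant vectors $p=\alpha\one$.

\begin{maintheorem}\label{t:hard}
For every $d\ge3$ and rational $\alpha\in(1/d,1/2)$ there is $c>0$ such that the following holds unless NP$=$RP. On $d$-regular graphs $G$ with $\alpha\one$ in the interior of $\cP(G)$, none of these tasks has a randomized polynomial time algorithm:
\begin{enumerate}[(a)]
\item approximating $S_G(\alpha\one)$ to within $cn$;
\item sampling from $\nu_{\alpha\one}$ to within total variation distance $1/2$;
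\item given also a rational $t\in(0,\alpha]$, finding fugacities for which every occupation probability is within $c$ of $t$.
\end{enumerate}
\end{maintheorem}

No graph with an edge admits $\alpha>1/2$. The other end of the interval is also optimal.

\begin{maintheorem}\label{t:easy}
Fix $a<1$. Suppose we are given a graph $G$, a rational vector $p$ and $\delta,\eps\in(0,1)$ such that $p+[-\delta,\delta]^V\subset\cP(G)$ and
\begin{equation}\label{e:cond}
\sum_{u\sim v}p_u\le a\qquad\text{for every }v\in V.
\end{equation}
In randomized time polynomial in the input length, $1/\delta$ and $1/\eps$, one can approximate $S_G(p)$ to within $\eps$, sample from $\nu_p$ to within total variation distance $\eps$, and find fugacities whose hardcore model is within total variation distance $\eps$ of $\nu_p$.

In particular, for fixed $d\ge3$ and rational $\alpha\in(0,1/d)$ this applies to $p=\alpha\one$ on every graph of maximum degree at most $d$ that contains no $K_{d+1}$.
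\end{maintheorem}

The last sentence follows from Brooks' theorem: such a graph is $d$-colourable, so $[0,1/d]^V\subset\cP(G)$. Condition~\eqref{e:cond} says that each vertex has at most $a$ occupied neighbours in expectation. It also marks the exact limit of Sly's theorem for the partition function.

\begin{maintheorem}\label{t:forward}
Consider the problem of approximating $Z$, given a graph and positive rational fugacities whose occupation probabilities are promised to satisfy~\eqref{e:cond}. For every fixed $a<1$ there is an FPRAS, with no restriction on the degrees or the fugacities. For every $a>1$ and $d\ge3$ there is no FPRAS on $d$-regular graphs unless NP$=$RP.
\end{maintheorem}

The second half of Theorem~\ref{t:forward} is in essence the result of~\cite{Sly,SlySun}. We include it because our construction gives it at no extra cost.

\subsection{Background and Previous Results}
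Sly's theorem built on work of Dyer, Frieze and Jerrum~\cite{DFJ} and of Mossel, Weitz and Wormald~\cite{MWW}. It was extended to all $\lambda>\lambda_c$ by Sly and Sun~\cite{SlySun} and by Galanis, \v{S}tefankovi\v{c} and Vigoda~\cite{GSV}. The critical fugacity is tractable~\cite{CCYZ}, and Ju, Liu and Yin~\cite{JLY} recently determined the exponent of the window around it. All of these results take the fugacity as the parameter.

Recovering fugacities from marginals is the basic estimation problem for a graphical model~\cite{WJ}. For the hardcore model it also arises in wireless scheduling~\cite{JW}. Singh and Vishnoi~\cite{SV} proved a general equivalence between maximum entropy computations and counting. Bresler, Gamarnik and Shah~\cite{BGS} proved that the map from marginals to fugacities is hard to approximate for the hardcore model, and Montanari~\cite{Mon} gave a related general reduction. These reductions solve the counting problem by optimizing over many vectors of marginals. They do not locate a threshold in the density, and they do not give hardness for the hardcore model at one prescribed constant vector.

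The closest threshold result is due to Davies and Perkins~\cite{DP}. They showed that counting independent sets of size $\alpha n$ has its transition at
\[
\alpha_c(d)=\frac{\lambda_c}{1+(d+1)\lambda_c}\sim\frac{e}{1+e}\cdot\frac1d .
\]
There only the average density is fixed, and it may be spread unevenly over the graph. The same number is the limit of the direct application of Weitz's algorithm to our problem. Indeed, with $N[v]$ the closed neighbourhood of $v$,
\[
\lambda_v=\frac{p_v}{\P(I\cap N[v]=\emptyset)},
\]
and a union bound gives $\lambda_v<\lambda_c$ when $p=\alpha\one$ with $\alpha<\alpha_c$. For $d=3$ we have $\alpha_c=4/17$, whereas our threshold is $1/3$. Fugacities below $\lambda_c$ cannot cover the difference: a vertex in a $d$-clique has $\lambda_v\ge\alpha/(1-d\alpha)$, which diverges as $\alpha\uparrow1/d$.

\subsection{Proof Techniques}
As in~\cite{DFJ,Sly,SlySun}, we replace each vertex of a MAX-CUT instance by a random bipartite gadget with two phases. We choose $\lambda>\lambda_c$ so that the mean density of the two phases is $\alpha$. A first moment estimate at fugacity $\lambda$ bounds the entropy from above, with a penalty for each uncut edge.

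The main work is a lower bound with the same penalty and with every marginal exactly equal to $\alpha$. Ruozzi's inequality~\cite{Ruozzi} gives entropy bounds with prescribed marginals, but only for attractive interactions, and uncut edges destroy this property. We restore it by summing out a deep tree at each end of such an edge and applying the AM--GM inequality. The loss vanishes with the depth because the phases are extremal, which is the role played by the trees in~\cite{Sly}. The marginals near an uncut edge are still wrong. We therefore subdivide the edges of the instance into paths of length $L$ and move each defect along its path. The errors then have size $1/L$, and correcting them has only a quadratic cost.

For the algorithm we swap connected components between the current independent set and an independent sample of the model. Swaps of this kind go back to disagreement percolation~\cite{vdB} and to Vigoda's flip dynamics~\cite{Vigoda}. Our chain and its one-step coupling are modelled on the field-flip dynamics used for colourings in~\cite[Section 5]{FF}, and we claim no novelty for that device. Under~\eqref{e:cond} the chain contracts, and this gives spectral independence in the sense of Anari, Liu and Oveis Gharan~\cite{ALO}. We then find the fugacities by following a path along which~\eqref{e:cond} continues to hold.

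\subsection{Preliminaries}
We identify an independent set with its indicator vector $\sigma$. For $\theta\in\R^V$ let $\mu_\theta$, $Z(\theta)$ and $p(\theta)$ be the measure, partition function and vector of marginals at fugacities $e^{\theta_v}$. We write $\cH$ for Shannon entropy, $h(x)=\cH(x,1-x)$ and $h(x,y)=\cH(x,y,1-x-y)$. For all $p\in\cP(G)$ and all $\theta$,
\begin{equation}\label{e:dual}
\log Z(\theta)-\langle\theta,p\rangle-S_G(p)=D_{\mathrm{KL}}(\nu_p\,\|\,\mu_\theta)\ge0 ,
\end{equation}
with equality when $p=p(\theta)$. Every interior point of $\cP(G)$ has this form, and $S_G$ is concave (see~\cite{WJ}). The polytope $\cP(G)$ is closed under decreasing coordinates towards $0$. Randomized algorithms for estimation and search are required to succeed with probability $3/4$.

For $\lambda>\lambda_c$ the $d$-regular tree has two extremal semi-translation invariant Gibbs measures $\mu_+$ and $\mu_-$. They are tree-indexed Markov chains. Under $\mu_\pm$ the even levels have density $p^\pm$ and the odd levels have density $p^\mp$, where $0<p^-<p^+$. With $z=1-p^+-p^->0$, the tree recursions read
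\begin{equation}\label{e:fixed}
\lambda z^d=p^\pm(1-p^\pm)^{d-1}.
\end{equation}
By~\cite[Claim 2.2]{DFJ} and~\cite[Section 4]{MWW} (see also~\cite[Section 1.3]{Sly}), the function
\[
\Phi_1(x,y)=(x+y)\log\lambda+d\,h(x,y)-(d-1)\big(h(x)+h(y)\big)
\]
on the triangle $x,y\ge0$, $x+y\le1$ is maximized exactly at $(p^+,p^-)$ and $(p^-,p^+)$. We set
\[
\Phi=\tfrac12\Phi_1(p^+,p^-),\qquad \alpha(\lambda)=\tfrac12(p^++p^-),\qquad \kappa=-\log\big(1-(p^+-p^-)^2\big)>0 .
\]
The densities $p^\pm$ are continuous in $\lambda$ and tend to $1/d$ as $\lambda\downarrow\lambda_c$~\cite{MWW,SlySun}. Since $\log\lambda=\Phi_1(1,0)\le2\alpha(\lambda)\log\lambda+d\log3$, we have $\alpha(\lambda)\to1/2$ as $\lambda\to\infty$. Hence every $\alpha\in(1/d,1/2)$ equals $\alpha(\lambda)$ for some $\lambda>\lambda_c$.

\subsection{Comments and Open Problems}
We do not settle the critical cases $\alpha=1/d$ and $a=1$, and the exponent of our running time grows like $1/(1-a)$. In part (c) of Theorem~\ref{t:hard} the density $t$ is part of the input. It would be interesting to prove the same statement with $t=\alpha$.

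Section~\ref{s:red} gives the construction and the reduction. Section~\ref{s:part} proves the two estimates on which the reduction rests. Section~\ref{s:alg} contains the algorithms and can be read independently.

\section{Proof of Theorem~\ref{t:hard}}\label{s:red}

Throughout this section and the next we fix $d\ge3$ and $\lambda>\lambda_c$, and write $\alpha=\alpha(\lambda)$.

\subsection{Construction of $G$}
The parameters are integers $R\ge1$ and $N$, an odd integer $L\ge3$, and a small $\eps>0$ for which $k=\eps N$ is an integer. Let $H$ be a cubic graph with $\ell$ vertices, and let $H_L$ be obtained by replacing each edge with a path of length $L$. Then $H_L$ has $3L\ell/2$ edges and $|H_L|\le2L\ell$ vertices.

\begin{itemize}
\item For each $x\in H_L$ take vertices $(x,i,\pm)$ for $1\le i\le N$. Join $(x,i,+)$ to $(x,i,-)$ and call these edges \emph{rungs}. Add $d-1$ independent uniform perfect matchings between the two sides, conditioned on the result being simple with girth at least $2R+4$. This is the gadget $B_x$. Different gadgets are independent.
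\item For each edge $xx'$ of $H_L$ \emph{reserve} $k$ rungs of $B_x$ and $k$ rungs of $B_{x'}$, and pair them up. This is done deterministically, using no rung twice.
\item A pair is \emph{good} if each of its two rungs is at distance more than $2R+2$ from all other reserved rungs of its gadget. \emph{Switch} each good pair: delete its rungs, say with indices $(x,i)$ and $(x',i')$, and add the \emph{cross edges} $(x,i,+)(x',i',+)$ and $(x,i,-)(x',i',-)$.
\end{itemize}

The result is a simple $d$-regular graph $G$ on $n=2N|H_L|$ vertices. The short cycle counts in a union of random matchings are asymptotically independent and Poisson~\cite[Lemma 7.3]{MWW}. So for large $N$ the event on which each gadget is conditioned has probability at least some $c(d,R)>0$.

Call the endpoints of cross edges \emph{terminals}. After the cross edges are removed, distinct terminals are at distance at least $2R+3$. In particular $G$ has girth greater than $2R$.

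The \emph{phase} $Y_x(\sigma)$ is $+$ if the unreserved rungs of $B_x$ have at least as many occupied plus vertices as occupied minus vertices, and is $-$ otherwise. For $y\in\{\pm\}^{H_L}$ let $Z_G(y)$ be the sum of $\lambda^{|\sigma|}$ over independent sets with $Y(\sigma)=y$. Let $U(y)$ be the number of edges $xx'$ of $H_L$ with $y_x=y_{x'}$. Since $L$ is odd,
\[
U^*:=\min_yU(y)=|E(H)|-\text{MAX-CUT}(H).
\]

\begin{theorem}\label{t:G}
Let $\eta>0$. Choose $R$ large enough, then $L$ large enough, then $\eps$ small enough and then $N$ large enough, all independently of $H$. Then the following hold.
\begin{itemize}
\item With probability at least $9/10$, for all $y$,
\begin{equation}\label{e:upper}
\log Z_G(y)\le n\Phi-\kappa k\,U(y)+\eta k\ell .
\end{equation}
\item For every outcome of the construction, $[0,\frac12-\frac1{2L}]^V\subset\cP(G)$ and
\begin{equation}\label{e:lower}
S_G(\alpha\one)+\alpha n\log\lambda\ge n\Phi-\kappa k\,U^*-\eta k\ell .
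\end{equation}
\end{itemize}
\end{theorem}

We prove this theorem in Section~\ref{s:part}.

\subsection{Reduction from Max-Cut}
MAX-CUT is APX-hard on cubic graphs~\cite{AK}, so there is $c_0>0$ for which it is NP-hard to approximate $U^*$ to within $c_0\ell$. A bounded-error randomized algorithm for that problem would give NP$\,\subset\,$BPP and hence NP$=$RP.

\begin{proof}[Proof of Theorem~\ref{t:hard}]
Choose $\lambda$ with $\alpha(\lambda)=\alpha$ and apply Theorem~\ref{t:G} with $\eta=c_0\kappa/20$. We may assume that $\alpha':=\frac12-\frac1{2L}>\alpha$, so that $\alpha\one$ is an interior point of $\cP(G)$. We may also assume that $|H_L|\log2\le\eta k\ell$. All parameters are constants, so $n=O(\ell)$, and the real numbers $\lambda,\Phi,\kappa$ are needed only to constant precision.

Assume that~\eqref{e:upper} holds and let $\sigma$ have law $\nu_{\alpha\one}$. Conditioning on the phases and applying the Gibbs variational inequality gives
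\begin{equation}\label{e:sandwich}
\begin{split}
S_G(\alpha\one)+\alpha n\log\lambda&\le\cH(Y)+\E\log Z_G(Y)\\
&\le n\Phi-\kappa k\,\E U(Y)+2\eta k\ell .
\end{split}
\end{equation}

(a) Since $U(Y)\ge U^*$, equations~\eqref{e:lower} and~\eqref{e:sandwich} show that $S_G(\alpha\one)$ determines $U^*$ to within $2\eta\ell/\kappa$. Put $c_1=\eta\eps/(4L)$, so that $c_1n\le\eta k\ell$. An estimate of the entropy to within $c_1n$ then determines $U^*$ to within $3\eta\ell/\kappa<c_0\ell$.

(b) The same two equations give $\E U(Y)-U^*\le3\eta\ell/\kappa$. By Markov's inequality $U(Y)\le U^*+c_0\ell$ with probability at least $3/4$. A sample within total variation distance $1/2$ has this property with probability at least $1/4$. The smallest value of $U(Y)$ over a constant number of samples therefore approximates $U^*$.

(c) We reduce (a) to this task. Let $s(t)=S_G(t\one)/n$, which is concave on $[0,\alpha']$ with $0\le s(t)\le h(t)$. Let $w=\alpha/M$ for an integer $M$ so large that $2w\le\alpha'-\alpha$, and let $c\le w/2$. For $2\le j\le M$ suppose that $\theta$ is such that $p=p(\theta)$ is within $c$ of $jw$ in every coordinate. Put $g_j=-\frac wn\sum_v\theta_v$. By~\eqref{e:dual},
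\[
S_G(p+w\one)-S_G(p)\le ng_j\le S_G(p)-S_G(p-w\one).
\]
The function $S_G/n$ is concave with values in $[0,1]$ on $[0,\alpha']^V$. It is therefore $(2/w)$-Lipschitz in the supremum norm on $[w/2,\alpha'-w/2]^V$, and so
\[
s((j+1)w)-s(jw)-\frac{4c}w\le g_j\le s(jw)-s((j-1)w)+\frac{4c}w .
\]
By taking medians of repeated runs we obtain numbers $g_j$ that satisfy all these inequalities with probability at least $0.99$. Concavity gives $s(\alpha+w)\ge s(\alpha)-w/(\alpha'-\alpha)$. Summing over $j$,
\[
\Big|\sum_{j=2}^Mg_j-s(\alpha)\Big|\le h(2w)+\frac w{\alpha'-\alpha}+\frac{4Mc}w .
\]
This is at most $c_1$ if we choose $M$ large and then $c\le c_1$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:forward} for $a>1$]
Take a rational $\lambda>\lambda_c$ with $dp^+<a$. On a $d$-regular tree of depth $r$, the largest root marginal over all boundary conditions is at most $p^++o(1)$ as $r\to\infty$. Since $G$ has girth greater than $2R$, it satisfies~\eqref{e:cond} at fugacity $\lambda$ when $R$ is large. By~\eqref{e:dual} and~\eqref{e:lower} we have $\log Z\ge n\Phi-\kappa kU^*-\eta k\ell$. Summing~\eqref{e:upper} over $y$ gives $\log Z\le n\Phi-\kappa kU^*+2\eta k\ell$. So an FPRAS would approximate $U^*$.
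\end{proof}

\section{The partition function and entropy of $G$}\label{s:part}

\subsection{First Moment Analysis}
Let $\tilde G$ be the graph obtained by switching all pairs, good or not. Its rungs and cross edges form a deterministic perfect matching, which we divide into \emph{blocks}. Each $x\in H_L$ has one inner block, consisting of its $(1-\eps\deg x)N$ unreserved rungs. Each edge of $H_L$ has two cross blocks of size $\eps N$, one for each sign.

\begin{lemma}\label{l:first}
Let $\eta_1>0$. If $\eps$ is small enough in terms of $d,\lambda,\eta_1$, and $N$ is large, then for all $y$,
\[
\log\E Z_{\tilde G}(y)\le n\Phi-\kappa k\,U(y)+\eta_1k|E(H_L)|+O_{d,R}\big(|H_L|\log N\big).
\]
\end{lemma}

\begin{proof}
The \emph{type} of a configuration records the occupied fractions $(a_j,b_j)$ at the two ends of each block $j$. There are $N^{O(|H_L|)}$ types. The type determines the phases, and also the densities $(a_x,b_x)$ on the plus and minus sides of each gadget.

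A block of size $w_jN$ has at most $\exp(w_jNh(a_j,b_j))$ independent configurations of a given type. A uniform perfect matching of the two sides of $B_x$ joins no two occupied vertices with probability
\[
\binom{N-b_xN}{a_xN}\Big/\binom N{a_xN}\le(N+1)^2\exp\big(N[h(a_x,b_x)-h(a_x)-h(b_x)]\big)
\]
if $a_x+b_x\le1$, and with probability $0$ otherwise. Conditioning on the girth costs a constant factor per gadget. So a type contributes at most $N^{O(|H_L|)}e^{N\mathcal E}$ to the expectation, where
\[
\mathcal E=\sum_x\big[\Phi_1(a_x,b_x)-h(a_x,b_x)\big]+\sum_jw_j\,h(a_j,b_j).
\]

Fix small disjoint neighbourhoods of $(p^+,p^-)$ and $(p^-,p^+)$, and call $x$ \emph{typical} if $(a_x,b_x)$ lies in one of them. The densities of the inner block differ from $(a_x,b_x)$ by at most $3\eps$. Hence, for small $\eps$, the phase $y_x$ of a typical $x$ says which neighbourhood occurs. There is $c_2>0$, depending on the neighbourhoods, such that $\Phi_1(a_x,b_x)\le2\Phi-c_2$ for all other $x$.

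For all $s,t>0$ we have
\begin{equation}\label{e:gibbs}
h(a,b)\le\log(1+s+t)-a\log s-b\log t,
\end{equation}
with equality when $(s,t)=(a,b)/(1-a-b)$. Put $(s_x,t_x)=(a_x,b_x)/(1-a_x-b_x)$ for typical $x$, and $s_x=t_x=1$ otherwise. Apply~\eqref{e:gibbs} to every cross block and to the inner block of every typical $x$, using $s_x$ at an end on the plus side of $B_x$ and $t_x$ at an end on its minus side.

For typical $x$, the terms that are linear in the densities sum to $-a_x\log s_x-b_x\log t_x$. Together with $-h(a_x,b_x)$ and the logarithmic term of the inner block they give $-\eps\deg(x)\log(1+s_x+t_x)$. For atypical $x$ the linear terms vanish, and by uniform continuity the inner block contributes at most $h(a_x,b_x)+c_2/2$ when $\eps$ is small. If $A$ is the number of atypical vertices, we obtain
\[
\mathcal E\le2\Phi|H_L|-\Big(\frac{c_2}2-O(\eps)\Big)A+\eps\sum_{xx'}\log\frac{(1+s_x+s_{x'})(1+t_x+t_{x'})}{(1+s_x+t_x)(1+s_{x'}+t_{x'})},
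\]
where the sum is over edges with two typical ends.

At the centres of the neighbourhoods $(s_x,t_x)=(p^\pm,p^\mp)/z$. There the logarithm is $0$ if $y_x\ne y_{x'}$, and it is $\log[(z+2p^+)(z+2p^-)]=-\kappa$ if $y_x=y_{x'}$. Choose the neighbourhoods so that it stays within $\eta_1$ of these values. At most $3A$ edges are missing from the sum. So for small $\eps$,
\[
\mathcal E\le2\Phi|H_L|-\eps\kappa U(y)+\eps\eta_1|E(H_L)| .
\]
Summing over types proves the lemma.
\end{proof}

\begin{proof}[Proof of~\eqref{e:upper}]
Exploring to distance $2R+2$ from a reserved rung exposes $O_{d,R}(1)$ random edges. Before conditioning on the girth, each lands on a reserved rung with probability $O(\eps)$. Hence a pair fails to be good with probability $O_{d,R}(\eps)$. With probability at least $19/20$ the number $b$ of such pairs is $O_{d,R}(\eps kL\ell)$.

Emptying the $4b$ vertices of these pairs turns an independent set of $G$ into one of $\tilde G$ with the same phases. Thus $Z_G(y)\le(1+\lambda)^{4b}Z_{\tilde G}(y)$. By Markov's inequality, with probability at least $19/20$ we have $Z_{\tilde G}(y)\le20\cdot2^{|H_L|}\E Z_{\tilde G}(y)$ for all $y$. Now apply Lemma~\ref{l:first} with $\eta_1=\eta/(3L)$. The remaining errors are $O(\eps kL\ell+L\ell\log N)$, which is at most $\eta k\ell/2$ for small $\eps$ and large $N$.
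\end{proof}

\subsection{Trees at the Terminals}
A function $\psi\ge0$ on a Boolean cube is \emph{log-supermodular} if $\psi(\sigma)\psi(\sigma')\le\psi(\sigma\vee\sigma')\psi(\sigma\wedge\sigma')$. This property is preserved by products and positive powers. By the four functions theorem~\cite{AD} it is also preserved by summing out variables. We use the following result, which says that the Bethe approximation is a lower bound.

\begin{theorem}[Ruozzi~\cite{Ruozzi}]\label{t:ruozzi}
Let $(\psi_A)$ be a finite family of log-supermodular functions, where $\psi_A$ depends on the spins in a subset $A$ of a finite set $W$. Let $d_v$ be the number of these subsets containing $v$. Let $\tau_A$ be probability measures on $\{0,1\}^A$ such that $\tau_A(\sigma_v=1)=r_v$ whenever $v\in A$. Then for all $\theta\in\R^W$,
\[
\log\sum_\sigma e^{\langle\theta,\sigma\rangle}\prod_A\psi_A(\sigma_A)\ge\sum_A\big[\cH(\tau_A)+\E_{\tau_A}\log\psi_A\big]+\sum_v\big[\theta_vr_v+(1-d_v)h(r_v)\big].
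\]
\end{theorem}

The inequality is unaffected by exchanging the spins $0$ and $1$ on a subset of $W$. So it is enough that the factors be log-supermodular after such an exchange.

For a terminal $u$ let $T_u$ be the ball of radius $R$ around $u$ in the graph $G$ with the cross edges removed. These balls are disjoint $(d-1)$-ary trees of depth $R$. Let $T_u^\circ$ be the set of vertices of $T_u$ that are not leaves.

Given $y$, call $(x,i,s)$ \emph{high} if $s=y_x$ and \emph{low} otherwise. Let $p^y$ be the vector equal to $p^+$ at high vertices and $p^-$ at low vertices. Call a switched pair, its cross edges and its terminals \emph{frustrated} if they lie over an edge $xx'$ with $y_x=y_{x'}$. Every edge that is not frustrated joins a high vertex to a low one. A frustrated pair has two high terminals and two low terminals.

\begin{lemma}\label{l:bethe}
There are $C,\delta_0>0$, depending only on $d$ and $\lambda$, such that the following holds for any $\eta_2>0$ and all large enough $R$. For every $y$ there is $r^y\in[0,1]^V$ which equals $p^y$ outside the sets $T_u^\circ$ of frustrated terminals, and which satisfies
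\[
\log Z(\one\log\lambda+\varphi)\ge n\Phi-(\kappa+\eta_2)k\,U(y)-C\|\delta\|_2^2+\langle\varphi,r^y+\delta\rangle .
\]
Here $\varphi\in\R^V$ is arbitrary, and $\delta$ is any vector with $\|\delta\|_\infty\le\delta_0$ supported on the sets $T_u^\circ$ of unfrustrated terminals.
\end{lemma}

\begin{proof}
\emph{Step 1: removing the frustrated edges.} Let $u$ be a frustrated terminal and let $\xi$ be a configuration on the leaves of $T_u$. For $i=0,1$ let $Z_i(\xi)$ be the total weight, at fugacities $\lambda e^{\varphi_v}$, of the configurations on $T_u^\circ$ that are compatible with $\xi$ and have $\sigma_u=i$. Note that $Z_0>0$. Define
\[
\psi_u(\xi;\varphi)=\sqrt{Z_0(Z_0+2Z_1)} .
\]
If $uu'$ is a frustrated edge, summing over the spins in $T_u^\circ\cup T_{u'}^\circ$ gives
\[
Z_0Z_0'+Z_0Z_1'+Z_1Z_0'=\tfrac12\big[Z_0(Z_0'+2Z_1')+(Z_0+2Z_1)Z_0'\big]\ge\psi_u\psi_{u'} .
\]
So $Z$ is at least the partition function of a reduced model. Its variables are the spins outside the frustrated sets $T_u^\circ$. Its factors are the functions $\psi_u$ and the constraints $1-\sigma_v\sigma_{v'}$ on edges between these variables. Each variable lies in exactly $d$ factors.

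Exchange $0$ and $1$ at all low vertices. Every constraint between a high and a low vertex becomes log-supermodular. Both $Z_0$ and $Z_0+2Z_1$ are obtained by summing out variables from a product of such constraints and one-variable weights. Hence each $\psi_u$ is log-supermodular, and Theorem~\ref{t:ruozzi} applies.

\emph{Step 2: the local measures.} Give the variable $v$ the mean $p^y_v+\delta_v$. On each edge use the unique law on $\{00,01,10\}$ with these means, which exists if $\delta_0$ is small. For a frustrated $u$ let $s=+$ if $u$ is high and $s=-$ if it is low. Embed $T_u$ in the $d$-regular tree with $u$ at the root, and use the law $\tau$ of its leaves under $\mu_s$. The one-vertex marginals agree, as required.

The function $\log\psi_u(\xi;\varphi)$ is the average of two logarithms of partition functions. It is therefore convex in $\varphi$, with gradient in $[0,1]^{T_u^\circ}$. Define $r^y$ on $T_u^\circ$ to be the $\tau$-average of this gradient at $\varphi=0$. Theorem~\ref{t:ruozzi} now gives
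\[
\log Z(\one\log\lambda+\varphi)\ge\mathcal B(\delta)+\langle\varphi,r^y+\delta\rangle ,
\]
where $\mathcal B(\delta)$ is the right side of that theorem at $\varphi=0$.

Every vertex at which $\delta$ may be nonzero lies in $d$ edge factors. If its density is $p^s$, the corresponding partial derivative of $\mathcal B$ at $0$ is
\[
\log\lambda+(1-d)\log\frac{1-p^s}{p^s}+d\log\frac z{p^s},
\]
which vanishes by~\eqref{e:fixed}. The vertex and edge terms have bounded second derivatives for $\|\delta\|_\infty\le\delta_0$. Hence $\mathcal B(\delta)\ge\mathcal B(0)-C\|\delta\|_2^2$.

\emph{Step 3: the value of $\mathcal B(0)$.} Write $h_*=h(p^+,p^-)$ and $f_v=p^y_v\log\lambda+(1-d)h(p^y_v)$. Half of the vertices are high, so $\sum_{v\in V}f_v+|E(G)|h_*=n\Phi$. Consequently $\mathcal B(0)-n\Phi$ is the sum over the frustrated terminals of
\[
\Delta_s=\cH(\tau)+\E_\tau\log\psi_u-\sum_{v\in T_u^\circ}f_v-|E(T_u)|h_*-\tfrac12h_* .
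\]

We compute the entropy of $\sigma_{T_u}$ under $\mu_s$ in two ways. The measure is a Markov chain and $u$ has degree $d-1$ in $T_u$, so
\[
\cH(\sigma_{T_u})=|E(T_u)|h_*+(1-d)\sum_{v\in T_u^\circ}h(p^y_v)+h(p^s).
\]
On the other hand, given $\xi$ the spins in $T_u^\circ$ follow the hardcore model in which the fugacity of $u$ is multiplied by $\beta=z/(1-p^s)$. Indeed, when its children are empty the odds at $u$ are $p^s/((1-p^s)\beta^{d-1})=\lambda\beta$ by~\eqref{e:fixed}. Therefore
\[
\cH(\sigma_{T_u})=\cH(\tau)+\E_\tau\log(Z_0+\beta Z_1)-\sum_{v\in T_u^\circ}p^y_v\log\lambda-p^s\log\beta .
\]
Comparing the two expressions and writing $X=Z_1/Z_0\in[0,\lambda]$, we find
\[
\Delta_s=h(p^s)+p^s\log\beta-\tfrac12h_*+\E_\tau\log\frac{\sqrt{1+2X}}{1+\beta X}.
\]

Now $\beta X$ is the conditional odds of $\sigma_u=1$ given $\xi$. As $\mu_s$ is extremal, backward martingale convergence shows that these odds tend in probability to $p^s/(1-p^s)$ as $R\to\infty$. So $X\to p^s/z$ and
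\[
\Delta_s\to-p^s\log p^s+p^s\log z-\tfrac12h_*+\tfrac12\log(1+2p^s/z).
\]
Adding the two signs,
\[
\Delta_++\Delta_-\to\log z+\tfrac12\log\frac{(z+2p^+)(z+2p^-)}{z^2}=-\frac\kappa2 .
\]
There are at most $kU(y)$ frustrated pairs. Each contributes $2(\Delta_++\Delta_-)$, which is at least $-(\kappa+\eta_2)$ for large $R$.
\end{proof}

\subsection{Equalizing the Marginals}

\begin{proof}[Proof of the second part of Theorem~\ref{t:G}]
Fix a maximum cut of $H$. It leaves $U^*\le3\ell/2$ edges uncut. For $1\le j\le L$ extend it to $y^j\in\{\pm\}^{H_L}$, so that the only uncut edges of $H_L$ are the $j$th edges of the corresponding $U^*$ paths. This is possible because $L$ is odd. Each terminal is frustrated for at most one value of $j$.

For each of the $2L$ vectors $\pm y^j$, the high vertices that are not frustrated terminals form an independent set. Every vertex belongs to at least $L-1$ of these sets. Hence $[0,\frac12-\frac1{2L}]^V\subset\cP(G)$.

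Apply Lemma~\ref{l:bethe} with $\eta_2=\eta/3$, and put
\[
e^j=\tfrac12\big(r^{y^j}+r^{-y^j}\big)-\alpha\one,\qquad\delta^j=-\frac1{L-1}\sum_{i\ne j}e^i .
\]
The vector $e^j$ has entries in $[-1,1]$. It is supported on the sets $T_u^\circ$ that are frustrated under $y^j$, which contain at most $4kU^*d^R$ vertices. These supports are disjoint for different $j$. So $\delta^j$ is supported on trees that are unfrustrated under $\pm y^j$, and for large $L$,
\[
\|\delta^j\|_\infty\le\frac1{L-1}\le\delta_0,\qquad C\|\delta^j\|_2^2\le\frac{4CkU^*d^R}{L-1}\le\frac{\eta k\ell}2 .
\]
The $2L$ vectors $r^{\pm y^j}+\delta^j$ have average exactly $\alpha\one$. Averaging the corresponding inequalities of Lemma~\ref{l:bethe} gives, for every $\varphi$,
\[
\log Z(\one\log\lambda+\varphi)-\langle\varphi,\alpha\one\rangle\ge n\Phi-\kappa kU^*-\eta k\ell .
\]
For large $L$ the point $\alpha\one$ is interior to $\cP(G)$. By~\eqref{e:dual} the minimum of the left side is then $S_G(\alpha\one)+\alpha n\log\lambda$, which proves~\eqref{e:lower}.
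\end{proof}

\section{Below the threshold}\label{s:alg}

\subsection{Swapping Components}
Let $\mu$ be a hardcore model on $G$ whose marginals satisfy~\eqref{e:cond} with $0\le a<1$. For $\Lambda\subset V$ let $\mu_\Lambda$ be the hardcore model on $G[\Lambda]$ with the same fugacities. The marginals of $\mu_\Lambda$ need not satisfy~\eqref{e:cond}. Nevertheless a sample from $\mu$ controls all of these measures.

\begin{lemma}\label{l:SI}
For every $\Lambda\subset V$ and every linear function $f=\sum_vf_v\sigma_v$,
\[
\Var_{\mu_\Lambda}f\le\frac2{1-a}\sum_vf_v^2\Var_{\mu_\Lambda}\sigma_v .
\]
\end{lemma}

\begin{proof}
Define a Markov chain $P$ on the independent sets $I\subset\Lambda$ as follows. Draw $J$ from $\mu$ and, independently, $\omega$ uniformly from $(0,1)$. For every connected component $C$ of $G[I\triangle J]$ with $C\subset\Lambda$ and $\omega\le1/|C|$, exchange $I\cap C$ and $J\cap C$. This produces independent sets $I'\subset\Lambda$ and $J'$, and the chain moves to $I'$. For fixed $\omega$ the map $(I,J)\mapsto(I',J')$ is an involution that preserves $\mu_\Lambda\otimes\mu$. So $P$ is reversible with respect to $\mu_\Lambda$.

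Let $I$ and $I\cup\{v\}$ be distinct independent subsets of $\Lambda$, and update both with the same $J$ and $\omega$. If $v\in J$ then $\{v\}$ is a component of $I\triangle J$. It is always swapped, and the two outcomes agree.

If $v\notin J$, let $C_1,\dots,C_m$ be the components of $I\triangle J$ adjacent to $v$. Since $I$ contains no neighbour of $v$, we have $m\le|J\cap N(v)|$. For the second set these components merge with $v$ into one component $C$, and the other components are the same for both sets.

Suppose first that $C\subset\Lambda$. The outcomes agree if $\omega\le1/|C|$. Otherwise they differ at $v$ and on each $C_i$ with $\omega\le1/|C_i|$. Their expected Hamming distance given $J$ is
\[
1-\frac1{|C|}+\sum_{i=1}^m|C_i|\Big(\frac1{|C_i|}-\frac1{|C|}\Big)=m .
\]
If $C\not\subset\Lambda$ then $C$ and at least one $C_i$ are never swapped. The expected distance is then $1+\#\{i:C_i\subset\Lambda\}\le m$.

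Averaging over $J$, the expected distance is at most $\E|J\cap N(v)|\le a$. Thus $P$ multiplies the Hamming Lipschitz constant of a function by at most $a$. Applied to a nonconstant eigenfunction, this shows that its eigenvalue is at most $a$. Hence, with $I$ drawn from $\mu_\Lambda$,
\[
\Var_{\mu_\Lambda}f\le\frac1{2(1-a)}\,\E\big(f(I)-f(I')\big)^2 .
\]

Condition on $I\cap J$ and $I\triangle J$. Each component $C\subset\Lambda$ is connected and bipartite, and the side that belongs to $I$ is uniform, independently over such components. The cross terms therefore vanish, and by the Cauchy--Schwarz inequality
\[
\E\big(f(I)-f(I')\big)^2=\E\sum_{C\subset\Lambda}\frac{\big(f(I\cap C)-f(J\cap C)\big)^2}{|C|}\le\sum_vf_v^2\,\P(A_v),
\]
where $A_v$ is the event that $v$ lies in a component contained in $\Lambda$. Given $A_v$, the vertex $v$ is in $I$ with probability $1/2$. So $\P(A_v)\le2\min\{\P(v\in I),\P(v\notin I)\}\le4\Var_{\mu_\Lambda}\sigma_v$, which completes the proof.
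\end{proof}

The chain $P$ needs samples from $\mu$, so it serves only in the analysis. The algorithm comes from the local-to-global argument of~\cite{ALO}, which we recall in a form that allows large fugacities.

\begin{proof}[Proof of Theorem~\ref{t:forward} for $a<1$]
Let $b=2/(1-a)$. We first show how to sample from any $\mu_\Lambda$. For a function $F$ let
\[
Q=\sum_v\Var\big(\E[F\mid\sigma_v]\big)=\sum_v\frac{\Cov(F,\sigma_v)^2}{\Var\sigma_v},
\]
where the sums are over the nonconstant spins. Then $Q=\Cov(F,f)$ for the linear function with $f_v=\Cov(F,\sigma_v)/\Var\sigma_v$. Lemma~\ref{l:SI} gives $\Var f\le bQ$, and so $Q\le b\Var F$.

After conditioning on some spins, the nonconstant spins again have a law of the form $\mu_{\Lambda'}$, so the same bound holds. Thus, when $r$ spins are unrevealed, revealing a uniformly random one of them retains at least a fraction $1-b/r$ of the expected conditional variance.

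Let $r_0=\lceil2b\rceil$. If $|\Lambda|\le r_0$ we sample by enumeration. Otherwise, for a uniformly random set $B\subset\Lambda$ of size $r_0$,
\[
\E\Var(F\mid\sigma_{\Lambda\setminus B})\ge\prod_{r=r_0+1}^{|\Lambda|}\Big(1-\frac br\Big)\Var F\ge n^{-2b}\Var F .
\]
So the chain that resamples the spins of a random $r_0$-set has spectral gap at least $n^{-2b}$. It is positive semidefinite, and $\log(1/\mu_\Lambda(\emptyset))$ is polynomial in the input length. Started from the empty set, it comes within total variation distance $\eps$ of $\mu_\Lambda$ in time polynomial in the input length and $\log(1/\eps)$.

Finally, let $\pi=\mu_\Lambda(\sigma_v=1)$ for some $v\in\Lambda$. The partition functions of the induced subgraphs satisfy
\[
Z_\Lambda=\frac{Z_{\Lambda\setminus\{v\}}}{1-\pi}=\frac{\lambda_vZ_{\Lambda\setminus N[v]}}{\pi}.
\]
Estimate $\pi$ to within $\eps/(20n)$ by sampling, and use an identity whose estimated denominator is at least $1/2$. After at most $n$ such steps we have $Z$ to relative error $\eps$.
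\end{proof}

\subsection{Finding the Fugacities}
By~\eqref{e:dual} the fugacities minimize a convex function. We can evaluate its gradient only where the marginals satisfy a condition like~\eqref{e:cond}, so we raise the target slowly from $0$ to $p$.

\begin{proof}[Proof of Theorem~\ref{t:easy}]
Let $\theta^*$ satisfy $p(\theta^*)=p$. Applying~\eqref{e:dual} at the point $p+\delta\operatorname{sign}(\theta^*)$ gives $\delta\|\theta^*\|_1\le S_G(p)\le n$, as in~\cite{SV}. Set
\[
\gamma=\min\Big\{\frac{\eps^2}4,\frac{(1-a)^2}{36n^2}\Big\},\qquad K=\Big\lceil\log\frac{2n}\gamma\Big\rceil,\qquad\rho=\frac{\gamma\delta^2}{n^2K^2},\qquad M=\sqrt{2n/\rho}.
\]
For $0\le t\le1$ let
\[
\Psi_t(\theta)=\log Z(\theta)-t\langle\theta,p\rangle+\tfrac\rho2\|\theta\|_2^2,\qquad\Gamma_t(\theta)=\Psi_t(\theta)-\min\Psi_t .
\]
The Hessian of $\Psi_t$ has its eigenvalues in $[\rho,n]$, so $2\rho\Gamma_t\le\|\nabla\Psi_t\|_2^2\le2n\Gamma_t$. Since $tp\in\cP(G)$, equation~\eqref{e:dual} gives $\Psi_t(\theta)\ge\frac\rho2\|\theta\|_2^2$. Also $\min\Psi_t\le\Psi_t(0)\le n\log2$.

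Suppose that $\Gamma_t(\theta)\le\gamma$. Then $\|\theta\|_2\le M$. Since $\nabla\Psi_t=p(\theta)-tp+\rho\theta$,
\[
\|p(\theta)-tp\|_1\le\sqrt n\big(\sqrt{2n\gamma}+\rho M\big)\le3n\sqrt\gamma\le\frac{1-a}2 .
\]
So $\mu_\theta$ satisfies~\eqref{e:cond} with $(1+a)/2$ in place of $a$, and the sampler and the FPRAS above apply to it. All numbers are kept to polynomially many bits, and the rounding is absorbed in the errors below.

We maintain the inequality $\Gamma_t(\theta)\le\gamma$. It holds for $t=0$ and $\theta=-K\one$, because then $\Psi_0(\theta)\le ne^{-K}+\rho nK^2/2\le\gamma$. In each round we use the sampler to find $g$ with $\|g-\nabla\Psi_t(\theta)\|_2^2\le\rho\gamma$, and move to $\theta'=\theta-g/n$. Then
\[
\Gamma_t(\theta')\le\Gamma_t(\theta)+\frac{\|g-\nabla\Psi_t\|_2^2-\|\nabla\Psi_t\|_2^2}{2n}\le\Big(1-\frac\rho n\Big)\gamma+\frac{\rho\gamma}{2n}=\gamma-\frac{\rho\gamma}{2n}.
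\]
Next we increase $t$ by $1/T$, where $T=\lceil4n^{3/2}M/(\rho\gamma)\rceil$. The point $\theta'$ and all the minimizers have norm at most $M$. So $\Gamma_t(\theta')$ grows by at most $2\sqrt nM/T\le\rho\gamma/(2n)$, and the inequality is preserved.

After $T$ rounds we have $t=1$, and by~\eqref{e:dual}
\[
D_{\mathrm{KL}}(\nu_p\,\|\,\mu_\theta)\le\Psi_1(\theta)-S_G(p)\le\gamma+\tfrac\rho2\|\theta^*\|_2^2\le2\gamma .
\]
By Pinsker's inequality $\mu_\theta$ is within total variation distance $\eps/2$ of $\nu_p$. Moreover $\log Z(\theta)-\langle\theta,p\rangle$ is within $2\gamma\le\eps/2$ of $S_G(p)$. The sampler and the FPRAS at $\theta$ now supply the sample and the entropy.

The number $T$ is polynomial in $n$, $1/\delta$ and $1/\eps$. Polynomially many samples per round make the total probability of an inaccurate gradient less than $\eps/8$. This completes the proof.
\end{proof}

\begin{thebibliography}{99}

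\bibitem{AD} R. Ahlswede and D. E. Daykin, \emph{An inequality for the weights of two families of sets, their unions and intersections}, Z. Wahrsch. Verw. Gebiete \textbf{43} (1978), 183--185.

\bibitem{AK} P. Alimonti and V. Kann, \emph{Some APX-completeness results for cubic graphs}, Theoret. Comput. Sci. \textbf{237} (2000), 123--134.

\bibitem{ALO} N. Anari, K. Liu and S. Oveis Gharan, \emph{Spectral independence in high-dimensional expanders and applications to the hardcore model}, FOCS 2020, 1319--1330.

\bibitem{vdB} J. van den Berg, \emph{A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet}, Comm. Math. Phys. \textbf{152} (1993), 161--166.

\bibitem{BGS} G. Bresler, D. Gamarnik and D. Shah, \emph{Hardness of parameter estimation in graphical models}, NIPS 2014.

\bibitem{CCYZ} X. Chen, Z. Chen, Y. Yin and X. Zhang, \emph{Rapid mixing at the uniqueness threshold}, STOC 2025, 879--890.

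\bibitem{DP} E. Davies and W. Perkins, \emph{Approximately counting independent sets of a given size in bounded-degree graphs}, SIAM J. Comput. \textbf{52} (2023), 618--640.

\bibitem{DFJ} M. Dyer, A. Frieze and M. Jerrum, \emph{On counting independent sets in sparse graphs}, SIAM J. Comput. \textbf{31} (2002), 1527--1541.

\bibitem{GSV} A. Galanis, D. \v{S}tefankovi\v{c} and E. Vigoda, \emph{Inapproximability of the partition function for the antiferromagnetic Ising and hard-core models}, Combin. Probab. Comput. \textbf{25} (2016), 500--559.

\bibitem{JW} L. Jiang and J. Walrand, \emph{A distributed CSMA algorithm for throughput and utility maximization in wireless networks}, IEEE/ACM Trans. Netw. \textbf{18} (2010), 960--972.

\bibitem{JLY} Z. Ju, J. Liu and Y. Yin, \emph{Fine-grained complexity across the computational phase transition}, arXiv:2611.02702 (2026).

\bibitem{Mon} A. Montanari, \emph{Computational implications of reducing data to sufficient statistics}, Electron. J. Stat. \textbf{9} (2015), 2370--2390.

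\bibitem{MWW} E. Mossel, D. Weitz and N. Wormald, \emph{On the hardness of sampling independent sets beyond the tree threshold}, Probab. Theory Related Fields \textbf{143} (2009), 401--439.

\bibitem{FF} \emph{Optimal mixing of Glauber dynamics for multi-spin systems near the tree uniqueness threshold}, preprint, arXiv:2612.26738 (2026).

\bibitem{Ruozzi} N. Ruozzi, \emph{The Bethe partition function of log-supermodular graphical models}, NIPS 2012.

\bibitem{SV} M. Singh and N. K. Vishnoi, \emph{Entropy, optimization and counting}, STOC 2014, 50--59.

\bibitem{Sly} A. Sly, \emph{Computational transition at the uniqueness threshold}, FOCS 2010, 287--296.

\bibitem{SlySun} A. Sly and N. Sun, \emph{Counting in two-spin models on $d$-regular graphs}, Ann. Probab. \textbf{42} (2014), 2383--2416.

\bibitem{Vigoda} E. Vigoda, \emph{Improved bounds for sampling colorings}, J. Math. Phys. \textbf{41} (2000), 1555--1569.

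\bibitem{WJ} M. J. Wainwright and M. I. Jordan, \emph{Graphical models, exponential families, and variational inference}, Found. Trends Mach. Learn. \textbf{1} (2008), 1--305.

\bibitem{Weitz} D. Weitz, \emph{Counting independent sets up to the tree threshold}, STOC 2006, 140--149.

\end{thebibliography}
\end{document}
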